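# Recursive vs. Perimeter Sweeps for Smart Evaders That Sprint: The Critical Speed up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that smart evaders start in a disk of radius $R_0$ and that $n$ agents with line sensors of length $2r$ must detect all of them. If the evaders never exceed speed $V_T$, the agents need a speed of about $V_{LB}=\pi R_0V_T/(nr)$. We allow the evaders to cruise at $V_T$ and to sprint by drawing on an energy reserve. Power is proportional to speed raised to an exponent $\gamma\ge1$, and there may or may not be a top speed. For $nr\le R_0/4$, and reserves up to the energy of cruising a distance $R_0$, we determine the critical sweeper speed over all protocols, up to factors that depend only on $\gamma$. With the largest such reserve and no top speed, it is of order $V_{LB}$ for $\gamma>2$, of order $V_{LB}\log(R_0/nr)$ for $\gamma=2$, and of order $V_{LB}(R_0/nr)^{2/\gamma-1}$ for $\gamma<2$. These orders are attained by a recursive sweep that overlaps itself at every scale. In the same setting, pincer and same-direction sweeps of the perimeter need a speed of order at least $V_{LB}(R_0/r)^{1/\gamma}$. For short sensors and sufficiently small reserves, we show that the critical speed is asymptotic to $V_{LB}$.

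## I. Introduction

The goal of this paper is to find how fast a swarm of $n$ sweepers must move in order to guarantee detection of smart evaders that can sprint. As in [1], the evaders start in a disk of radius $R_0$, know the search protocol, and are detected by line sensors of length $2r$. When their speed never exceeds $V_T$, the benchmark for the sweeper speed is

$$V_{LB}=\frac{\pi R_0V_T}{nr},$$

and spiral pincer sweeps come close to it [2].

Those sweeps hold the evaders behind a barrier that is one sensor length thick, so a short burst of speed can carry an evader through. Submarines, animals and people can usually afford such a burst. The obvious remedy is to substitute the top speed for $V_T$. We show that for pincer and same-direction sweeps with short sensors this remedy is unavoidable up to a constant, and that a different kind of sweep can do far better.

### A. Overview of Related Research

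Barrier patrols against moving targets go back to Koopman [4]. Guaranteed detection of smart targets was studied for corridors in [5], [6] and for the open plane by McGee and Hedrick [7].

Francos and Bruckstein obtained $V_{LB}$ from an isoperimetric argument [2], [3]. They developed circular and spiral pincer sweeps in [2] and compared them with same-direction sweeps in [1]. That comparison turns on the extra angle a same-direction sweeper must cover where two swept sectors meet. Overlaps of this kind are the starting point of the present work.

Later papers treat line formations and fan-shaped sensors [8], [9]. Bressan, Chiri and Salehi [10] study a continuum model in which a limited effort shrinks an expanding set. Recent work considers guards in a corridor [11] and walls built around an invisible spy [12]. In these models the evader, or the contamination, can sustain its maximal speed indefinitely.

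The closest earlier treatment of limited endurance is by Washburn and Hohzaki [13]. They add a finite battery to the problem of a fleeing submarine, studied earlier by Danskin [14], and bound the probability of detection. We ask instead when detection can be guaranteed.

Space-filling curves have been used for exhaustive search by robots [15]. Our protocol adds overlaps to such a recursive pattern. Our lower bound borrows three ideas: Danskin's use of velocity space [14], the selection of scales on which a monotone quantity is nearly constant [16], and the Modica–Mortola use of the Cauchy–Schwarz inequality across a transition layer [17].

### B. Contributions

Throughout, $nr\le R_0/4$ and the reserve is at most the energy of cruising a distance $R_0$.

- We determine the critical speed up to factors depending only on $\gamma$. The estimate is uniform in the number of sweepers, the sensor length, the reserve and the top speed (Theorem 1).
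- We construct a recursive sweep that attains this order (Theorem 2). For $\gamma>2$, which includes the cubic law of fluid drag, a constant multiple of $V_{LB}$ suffices even against evaders with no top speed.
- We prove matching lower bounds for all protocols (Lemma 2 and Theorems 3 and 4). The main difficulty is the case $\gamma=2$, where the loss is exactly one logarithm.
- We show that the critical speed is asymptotic to $V_{LB}$ when $nr/R_0$ and an explicit sprint parameter tend to zero (Theorem 5).
- We prove a larger lower bound for pincer and same-direction perimeter sweeps (Theorem 6). With a fixed positive reserve, no top speed and $\gamma>1$, they miss the optimum by a power of $R_0/r$.

## II. Sprinting Versus Speed-Limited Evaders

A *protocol* is a preprogrammed continuous motion of $n$ closed segments of length $2r$ whose centers have speed at most $V_s$. The initial placement is free. An evader is detected when it touches a segment.

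An evader has a cruising speed $V_T$, a top speed $V_{\max}\in[V_T,\infty]$ and a reserve $t_B\ge0$. An absolutely continuous path $x$ is *admissible* if $|\dot x|\le V_{\max}$ and

$$\int_s^t\Big(\frac{|\dot x|}{V_T}\Big)^{\gamma}\le (t-s)+t_B\qquad\text{for all } s<t. \tag{1}$$

Thus energy is replenished at the rate needed for cruising, and the battery holds enough to cruise for a time $t_B$. Taking $t_B=0$ or $V_{\max}=V_T$ gives the model of [1].

A protocol *succeeds* if, by some finite time, it has detected every admissible evader that starts in the disk of radius $R_0$. The *critical speed* $V_c$ is the infimum of the speeds $V_s$ at which some protocol succeeds. Put

$$\rho=\frac{R_0}{nr},\qquad U=\frac{V_{\max}}{V_T},\qquad B=\frac{V_Tt_B}{R_0},$$

and define the sprint parameter

$$\Gamma=\begin{cases}B^{1/\gamma}, & \gamma>2,\\ \sqrt B\,\big(1+\log\min\{\rho,U\}\big), & \gamma=2,\\ \min\big\{B^{1/\gamma}\rho^{2/\gamma-1},\ \sqrt B\,U^{1-\gamma/2}\big\}, & 1\le\gamma<2,\end{cases}$$

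with $\Gamma=0$ when $B=0$.

**Theorem 1.** *For each $\gamma\ge1$ there are constants $c,C>0$ such that, for all $n\ge1$, $\rho\ge4$, $0\le B\le1$ and $1\le U\le\infty$,*

$$c\,(1+\Gamma)\,V_{LB}\ \le\ V_c\ \le\ C\,(1+\Gamma)\,V_{LB}.$$

*The lower bound holds even if every sensor is a full disk of radius $r$.*

The special role of $\gamma=2$ has a simple explanation. Sweeping a square of side $s$ takes time proportional to $s^2$. Crossing an overlap of width $\theta s$ in that time costs energy proportional to $\theta^\gamma s^{2-\gamma}$. Hence the largest overlaps are the cheapest to cross when $\gamma>2$, and the smallest are the cheapest when $\gamma<2$. When $\gamma=2$, all scales need equal protection.

From now on we assume $\rho\ge4$ and $B\le1$, and use units in which $R_0=V_T=1$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. We write

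$$D=nr=\frac1\rho,\qquad M=DV_s=\frac{\pi V_s}{V_{LB}},\qquad \ell=\max\Big\{D,\frac MU\Big\}.$$

For $\gamma<2$, let $\Gamma_1,\Gamma_2$ be the two entries of the minimum defining $\Gamma$. Substitution gives

$$\frac{B^{1/\gamma}\ell^{1-2/\gamma}}{M}=\min\Big\{\frac{\Gamma_1}{M},\Big(\frac{\Gamma_2}{M}\Big)^{2/\gamma}\Big\}. \tag{2}$$

We use three standard planar inequalities, with $|A|$ denoting area.

- **Tube inequality.** The points within distance $\delta$ of a curve of length $\lambda$ have area at most $2\delta\lambda+\pi\delta^2$.
- **Brunn–Minkowski inequality.** The $\delta$-neighborhood of an open set $A$ has area at least $|A|+2\delta\sqrt{\pi|A|}$.
- **Isoperimetric inequality.** A compactly supported Lipschitz function $f$ that equals $1$ on $A$ satisfies $\int|\nabla f|\ge2\sqrt{\pi|A|}$.

## III. Recursive Sweep

### A. Recursive Sweep Time Calculation

The sweepers place their sensors end to end and move as one vertical segment of length $2D$.

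Fix a class of evader paths that is closed under translations in space and time and under restriction to subintervals. Let $\omega$ be a nondecreasing function such that each path of the class moves at most $\omega(\tau)$ in time $\tau$.

An *$(L,T)$-sweep* for the class is a motion of the formation that lasts time $T$ and starts and ends at the center of an axis-parallel square of side $L$. It must detect every path of the class that is in the square when the motion starts. We may always decrease $L$, or increase $T$ by waiting.

The elementary sweep moves the formation left by $D$, right by $2D$, and left by $D$. If $\omega(4D/V_s)\le D/2$, an evader that starts in the central square of side $D$ stays in the square crossed by the middle leg. By continuity it is detected, so this is a $(D,4D/V_s)$-sweep.

**Lemma 1.** *Suppose there is an $(L,T)$-sweep with $L\le V_sT$. Let $j\ge0$, and suppose that*

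$$\Sigma=\sum_{i=1}^{j}2^{-i}\omega(4^{i+1}T)<L/4.$$

*Then there is a $\big(2^j(L-4\Sigma),\ 4^j(T+3L/V_s)\big)$-sweep.*

*Proof.* Put $L_0=L$, $T_0=T$, and

$$L_i=2L_{i-1}-4\omega(4^{i+1}T),\qquad T_i=4T_{i-1}+5L_{i-1}/V_s.$$

Then $0<L_i\le2^iL$ and $L_j=2^j(L-4\Sigma)$. Also $T_i\le4^i(T+3L/V_s)\le4^{i+1}T$.

To sweep a square of side $L_i$, visit the centers of its four quarters, perform the $(L_{i-1},T_{i-1})$-sweep at each, and return to the center. The connecting route has length $(3+\sqrt2)L_i/2\le5L_{i-1}$, so time $T_i$ suffices.

An evader that starts in a given quarter moves at most $\omega(4^{i+1}T)$ before that quarter is treated. It is then in the concentric square of side $L_i/2+2\omega(4^{i+1}T)=L_{i-1}$, and is detected. ∎

### B. Exhausting the Reserve

One recursive sweep may miss a sprinting evader, but it forces the evader to spend energy. We therefore repeat it on a small square, quickly enough that the battery cannot recharge.

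Let $K=2^{21}$, and assume for now that $M\ge K$ and $B\ge D^2$. Put $m=\lfloor M/K\rfloor$ and $E=2B/m$. Consider the paths with speed at most $U$ and $\int|\dot x|^\gamma\le E$. By Hölder's inequality they obey

$$\omega(\tau)=\min\{U\tau,\ E^{1/\gamma}\tau^{1-1/\gamma}\}.$$

Write $s_i=2^iD$ for $i\ge0$, and choose $j$ with $64\sqrt B<s_j\le128\sqrt B$. We require

$$\sum_{i=0}^{j}\frac{\omega(16s_i^2/M)}{s_i}\le\frac18. \tag{3}$$

By the first bound on $\omega$, the terms with $s_i\le M/(512U)$ sum to at most $1/16$. By the second bound and $EM\le4KB$, the other terms sum to at most $16(4KB)^{1/\gamma}S/M$, where

$$S=\sum_{M/(512U)<s_i\le128}s_i^{\,1-2/\gamma}.$$

Hence (3) holds whenever

$$M\ge C\,(1+B^{1/\gamma}S) \tag{4}$$

with $C$ large enough.

The term $i=0$ in (3) validates the el elementary sweep. The other terms give $\Sigma\le D/8$ in Lemma 1. We obtain an $(s_j/2,\ 7s_j^2/M)$-sweep for this class.

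Repeat this sweep $m$ times, which takes time at most $B/16$. Hölder's inequality and (1) show that an admissible evader moves at most

$$(\tau+B)^{1/\gamma}\tau^{1-1/\gamma}\le\tau+B \tag{5}$$

in time $\tau$. If it starts in the concentric square of side $16\sqrt B$, it therefore stays in the square of side $20\sqrt B<s_j/2$. It spends at most $2B$ in total, so in one repetition it spends at most $E$ and is detected.

The repetitions thus form a $(16\sqrt B,\ B/16)$-sweep for the class of *all* admissible paths.

### C. Recursive Sweep End-game

We apply Lemma 1 again, now to this sweep and with $\omega(\tau)=\tau+B$. The condition $L\le V_sT$ holds because $V_s=M/D\ge K/\sqrt B$.

Choose a new $j\ge0$ with $1/2<2^j\sqrt B\le1$. Then $\Sigma\le2^{j-1}B+B\le\frac32\sqrt B$. The resulting square has side at least $10\cdot2^j\sqrt B>5$, so it contains the initial disk. The total time is at most $4^{j+1}B/16\le1/4$.

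**Theorem 2.** *If $V_s\ge C(1+\Gamma)V_{LB}$, the recursive sweep detects all admissible evaders by time $R_0/(4V_T)$.*

*Proof.* It remains to check (4). For $\gamma>2$ we have $S\le C$. For $\gamma=2$, the sum counts scales, and $S\le C(1+\log\min\{\rho,U\})$. For $\gamma<2$ we have $S\le C\ell^{1-2/\gamma}$, and (2) applies.

If $B<D^2$, we use the sweep designed for the reserve $D^2$. This changes only the constant in (4), because $D^{2/\gamma}S\le\sum_{s_i\le128}s_i\le256$. ∎

## IV. Lower Bounds for Arbitrary Protocols

In this section each sensor is replaced by the closed disk of radius $r$ about its center. This can only help the sweepers.

### A. The Area Bound

The following is the argument of [2], [3], with an allowance for the part of the boundary covered by sensors.

**Lemma 2.** *A successful protocol has $M\ge\pi(1-3D)$. In particular, $M\ge\pi/4$ and $V_s\ge\pi$.*

*Proof.* Let $\Omega_t$ be the set of positions of undetected evaders of speed at most $1$ that started in the open unit disk. This set is open, and $|\Omega_0|\ge\pi(1-D)^2$.

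Fix a small $\eta<r$. A point of the $\eta$-neighborhood of $\Omega_t$ belongs to $\Omega_{t+\eta}$ unless it is within $r+\eta$ of an arc traced by a sensor center during $[t,t+\eta]$. No point of that neighborhood is within $r-\eta$ of the start of such an arc. The tube and Brunn–Minkowski inequalities give

$$|\Omega_{t+\eta}|\ge|\Omega_t|+\eta\Big(2\sqrt{\pi|\Omega_t|}-2M-4\pi D-2nV_s\eta\Big).$$

If $M<\pi(1-3D)$ and $\eta$ is small enough, then $|\Omega_{k\eta}|\ge|\Omega_0|$ for every $k$. ∎

This proves the lower bound of Theorem 1 for $\gamma>2$, where $\Gamma\le1$.

For the other exponents we construct evaders that drift outward and dodge. Their admissibility will follow from

$$|\dot x|\le\tfrac12+w,\qquad 0\le w\le U/2,\qquad \int w^\gamma\,dt\le2^{-\gamma}B, \tag{6}$$

which implies $|\dot x|\le U$ and $|\dot x|^\gamma\le1+(2w)^\gamma$. It suffices to construct such an evader up to an arbitrary finite time.

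### B. Subquadratic Power

**Theorem 3.** *For $1\le\gamma<2$, a successful protocol has $M\ge c\,\Gamma$.*

*Proof.* By (2), it suffices to prove $B\le CM^\gamma\ell^{2-\gamma}$. Put $L=600\ell$. If $L>1$, the claim follows from Lemma 2, so assume $L\le1$.

For $|v|\le1/4$, consider the open square of side $L$ centered at $(1+t)v$, and call it the cell. It starts inside the unit disk. We work in its moving frame and maintain a *live set* of points of the cell reached by undetected evaders. Initially the live set has area at least $3L^2/4$. Two kinds of periods alternate.

*Waiting.* The evaders stand still until the part of the cell touched during this period has area $L^2/4$. The live set then has area at least $L^2/2$.

*Sprinting.* During a time $\Delta=L^2/(200M)$, an evader may move uniformly from any live point to any point of the cell. Its speed in the frame is at most

$$\frac{\sqrt2L}{\Delta}\le\frac{M}{2\ell}=\frac{\min\{V_s,U\}}{2}.$$

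Relative to this evader, each sensor has speed at most $2V_s$. For a fixed displacement, the tube inequality bounds the area of starting points that lead to detection by $\pi D^2+4M\Delta\le L^2/32$.

The displacements fill an area $4L^2$, so the detected pairs of endpoints have measure at most $L^4/8$. An unreachable endpoint forms a detected pair with every live starting point. The unreachable endpoints therefore have area at most $L^2/4$, and the live area is restored to $3L^2/4$.

The live set is thus never empty. We now choose $v$ so that there are few sprints.

Divide time into ticks of length $r/V_s$. During a tick, a sensor stays within $3r$ of the initial position of its center in the moving frame. Call a pair of a sensor and a tick a *contact* if this disk of radius $3r$ meets the cell. Every completed waiting period needs at least $L^2/(36\pi r^2)$ contacts. No tick meets two waiting periods, since $\Delta>r/V_s$.

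A contact at a tick starting at time $t$ requires $(1+t)v$ to be within $L$ of the sensor center. For $v$ uniform in the disk of radius $1/4$, this has probability at most $16L^2/(1+t)^2$. Summing over sensors and ticks, the expected number of contacts is at most $32nL^2V_s/r$. For some $v$ there are therefore at most $CM$ sprints.

Let $w$ be the speed in the moving frame. Each sprint contributes at most $(M/\ell)^\gamma\Delta\le CM^{\gamma-1}\ell^{2-\gamma}$ to $\int w^\gamma$. If $B>CM^\gamma\ell^{2-\gamma}$, the surviving evaders satisfy (6), and the protocol fails. ∎

### C. Quadratic Power

For $\gamma=2$, dodging at a single scale gives only the order $V_{LB}$. The logarithm comes from the following estimate, which is proved in Appendix A. The function $\psi$ should be read as the least energy needed to reach a point undetected.

**Proposition 1.** *Let $T$ be a positive integer and $0<\varepsilon\le1/2$. Let an obstacle in $\mathbb R^2\times[0,T]$ be a finite union of closed cylinders, each the product of a disk of radius $r_\alpha$ and a time interval $I_\alpha$. Assume that for every interval $I$ with $|I|\ge\varepsilon^2$ and every time $t$,*

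$$\sum_{\alpha:\,I_\alpha\cap I\ne\emptyset}4\pi r_\alpha^2\le|I|,\qquad \sum_{\alpha:\,t\in I_\alpha}r_\alpha\le\varepsilon. \tag{7}$$

*Let $\psi:\mathbb R^2\times[0,T]\to[0,1]$ be smooth and compactly supported, with $\psi(\cdot,0)=0$. Suppose that outside the obstacle*

$$\partial_t\psi+v\cdot\nabla\psi\le|v|^2\qquad\text{for all }|v|\le1/\varepsilon. \tag{8}$$

*Then, with an absolute constant $C$,*

$$\int\psi(x,T)\,dx\le\frac{CT}{\log^2(1/\varepsilon)}.$$

**Theorem 4.** *For $\gamma=2$, a successful protocol has $M\ge c\,\Gamma$.*

*Proof.* Put $A=1000$ and $\varepsilon=2A\ell$. We first prove

$$M\ge c\sqrt B\,\log(1/\varepsilon). \tag{9}$$

By Lemma 2 we may assume $\varepsilon\le1/2$.

*Expanding coordinates.* Write

$$x=(1+t)\,\xi,\qquad \sigma=1+\frac{AMt}{1+t},\qquad T=\lceil AM\rceil+2.$$

All physical times correspond to $1\le\sigma<T-1$. With a prime denoting $d/d\sigma$,

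$$\dot x=\xi+\frac{AM}{1+t}\,\xi',\qquad \int|\dot x-\xi|^2dt=AM\int|\xi'|^2d\sigma. \tag{10}$$

*The obstacle.* Cover the duration of the successful search by finitely many ticks $[t_k,t_{k+1}]$ of length $r/V_s$. Suppose an evader with $|\xi|\le1/2$ is detected during tick $k$ by a sensor whose center was at $p$ at time $t_k$. Then $|(1+t_k)\xi-p|\le2r+r/(2V_s)<3r$.

For each sensor and tick we therefore forbid the closed disk with center $p/(1+t_k)$ and radius $3r/(1+t_k)$, during the corresponding interval of $\sigma$. That interval has length

$$\delta_k=\frac{Anr^2}{(1+t_k)(1+t_{k+1})}\le\frac{\varepsilon^2}{4}.$$

Enlarge these cylinders to radius $4r/(1+t_k)$, and extend their time intervals at both ends by less than $\frac12\min_k\delta_k$. The enlarged cylinders satisfy (7):

- One tick contributes at most $128\pi\delta_k/A\le\delta_k/2$ to the first sum. The ticks that contribute have total length at most $2|I|$.
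- At most two ticks contribute to the second sum, which is therefore at most $8D\le\varepsilon$.

*The value function.* Consider piecewise linear paths that start anywhere at $\sigma=0$, have speed less than $1/\varepsilon$, and avoid the original cylinders. Let $\phi(\xi,\sigma)$ be the infimum of $\int|\xi'|^2$ over such paths ending at $(\xi,\sigma)$, with $\inf\emptyset=\infty$. Set $\phi=0$ for $\sigma\le0$, and put $\psi_0=\min\{\phi,1\}$.

Small perturbations of a permitted path are permitted, so $\psi_0$ is upper semicontinuous. It vanishes for $\sigma<1$, and at every $\xi$ that no disk ever covers. Along a segment that avoids the cylinders and has velocity $|v|<1/\varepsilon$,

$$\psi_0(\xi+sv,\sigma+s)\le\psi_0(\xi,\sigma)+s|v|^2.$$

Let $\psi$ be a mollification of $\psi_0$ at a sufficiently small scale. Then $\psi$ satisfies the hypotheses of Proposition 1 for the enlarged cylinders. Hence, at some $\sigma^*\in(T-1,T+1)$,

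$$\int\psi_0(\xi,\sigma^*)\,d\xi\le\frac{CM}{\log^2(1/\varepsilon)}.$$

*The evader.* Some point with $|\xi|\le1/4$ has $\psi_0(\xi,\sigma^*)<E$, where $E=CM/\log^2(1/\varepsilon)$. If (9) fails with a sufficiently small $c$, then

$$E<1,\qquad E\,(T+1)\le1/16,\qquad AME\le B/4.$$

The first inequality gives a permitted path to this point with energy less than $E$. By the second inequality and Cauchy–Schwarz, the path has length at most $1/4$, so it stays in $|\xi|\le1/2$. The corresponding evader starts in the unit disk and is undetected throughout the search.

By (10), $w=|\dot x-\xi|$ satisfies $w\le AM/\varepsilon\le U/2$ and $\int w^2\le B/4$. Thus (6) holds, which contradicts success and proves (9).

Finally, $1/\varepsilon\ge\min\{\rho,U\}/(4000M)$. Since $B\le1$ and $M\ge\pi/4$, inequality (9) gives $\sqrt B\log\min\{\rho,U\}\le CM+\log(4000M)\le CM$. Also $\sqrt B\le CM$, so $\Gamma\le CM$. ∎

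Lemma 2 and Theorems 2, 3 and 4 together prove Theorem 1.

## V. Recursive Spiral Sweep

When $\Gamma$ is small, the overlaps cost almost nothing. Arranging recursive sweeps along a spiral that tracks the wavefront, as in [2], [7], then recovers the exact constant.

**Theorem 5.** *Fix $\gamma\ge1$. If the other parameters vary so that $\rho\to\infty$ and $\Gamma\to0$, then $V_c/V_{LB}\to1$.*

Lemma 2 gives the lower bound. For the upper bound, fix $M>\pi$ and a small $\eta>0$. Note that $D\to0$ and $B\to0$.

### A. Spiral Sweep Time Calculation

By (5), admissible paths obey $\omega(\tau)=\min\{U\tau,\ \tau+B^{1/\gamma}\tau^{1-1/\gamma}\}$. For fixed $\lambda,z>0$, and with $s_i=2^iD$,

$$\sum_{s_i\le z}\frac{\omega(\lambda s_i^2)}{s_i}\le2\lambda z+o(1). \tag{11}$$

Indeed, for fixed $\delta>0$ the terms with $s_i\le\delta/U$ sum to at most $2\lambda\delta$. The remaining terms sum to at most $2\lambda z+O(\Gamma)$, with an implied constant depending on $\delta,\lambda,z$. Letting $\delta$ decrease proves (11). Since $z$ is arbitrary, it also follows that $\omega(\lambda D^2)=o(D)$.

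Start with a square of side $L=2^pD$, where $p$ is a large fixed integer. Cover it by parallel lanes spaced $(2-\eta)D$ apart, with a margin $D$ around the square. This takes time $O(D^2)$, during which an evader moves $o(D)$ and so remains inside one lane. For $p$ large enough we obtain an $(L,T)$-sweep with $T+3L/V_s\le(1+\eta)L^2/(2M)$.

Fix $0<d_0\le1/50$, and apply Lemma 1 with $d_0\le2^jL<2d_0$. Since $4^{i+1}T\le(2^iL)^2$, inequality (11) gives $\Sigma/L\le4d_0+o(1)$. The resulting square has side $d\in[d_0/2,2d_0]$.

Translating the formation by a bounded distance and rotating it takes time $O(1/V_s)=o(1)$. For sufficiently small $d_0$, we can therefore sweep a square of side $d$, in any orientation, and move to the next square within time

$$\Delta=(1+3\eta)\frac{d^2}{2M}.$$

Suppose all undetected evaders lie within radius $R\in[1/200,1]$ at the start of a lap. Let $m=\lceil2\pi R(1+2\eta)/d\rceil$. For $0\le k<m$, begin sweeping a square at time $k\Delta$. Place it so that the midpoint of its outer side touches the circle of radius $R_k=R+B+k\Delta$ at polar angle $k(1-\eta)d/R$.

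If $d_0$ is small compared with $\eta$, this square contains every point whose radius is in $[R_k-(1-\eta)d,\ R_k]$ and whose angle is within $(1-\eta/2)d/(2R)$ of the angle of the square.

Consider an evader that ends the lap outside the radius

$$R'=R+m\Delta+2B-(1-\eta)d.$$

By (5), its radius is in the stated range at every time $k\Delta$. Its angle changes by $O(d)$ during the lap, and by $O(\Delta+B)\le\eta d/(2R)$ in one step.

The angle of the squares relative to the evader thus advances by more than $2\pi$, in steps of at most $(1-\eta/2)d/R$. At some step the evader is in the square and is detected.

Each lap therefore reduces the radius by at least

$$R-R'\ge\big(1-\pi/M-O(\eta)\big)d-2B.$$

For small $\eta$, this is eventually bounded below by a positive constant.

### B. Spiral Sweep End-game

After finitely many laps, all undetected evaders lie within radius $1/200$. The construction above with $d_0=1/50$ sweeps a square of side at least $1/100$. One such sweep, centered at the origin, completes the search and proves Theorem 5. ∎

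## VI. Comparative Analysis of Recursive, Pincer and Same-direction Sweeps

Call a protocol with $n\ge2$ a *perimeter sweep* if there is a ray from the origin whose part at radii $z\ge R_0/4$ has the following properties.

1. It is touched only at isolated instants.
2. At each such instant, the touched points lie in one segment of length $2r$.
3. If a point at radius $z$ is touched, the next such instant comes at least $z/(nV_s)$ later.

This class contains the circular and spiral sweeps of [1], [2] with radial sensors, for any number of laps, provided the end-game stays within radius $R_0/4$. For a pincer sweep, take the bisector of a sector. For a same-direction sweep, take any ray along which no radial advance is made. In both cases a sweeper must turn through an angle of at least $\pi/n$ about the origin before the ray is touched again. This requires a distance of at least $(z-r)\sin(\pi/n)\ge z/n$.

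**Theorem 6.** *Every successful perimeter sweep satisfies*

$$V_s\ge c\,V_{LB}\min\Big\{U,\Big(\frac{BR_0}{r}\Big)^{1/\gamma}\Big\}.$$

*Proof.* Place two marks on the ray, at radii $(1+t)v$ and $(1+t)v+3r$, where $v\in[1/4,1/2]$. Both start in the unit disk. Call an instant *dangerous* if a mark is touched. At most one mark is touched at a time.

The evader starts on the mark that is free at the first dangerous instant. After each dangerous instant, the ray is untouched for a time of at least $1/(4nV_s)$. The evader uses this time to move to the mark that will be free at the next dangerous instant. Its speed $w$ relative to the marks is at most $12M$, and one move contributes at most $3r(12M)^{\gamma-1}$ to $\int w^\gamma$.

Choose $v$ uniformly. An instant $t$ is dangerous with probability at most $16r/(1+t)$. It can be dangerous only if a point at radius at least $(1+t)/4$ is touched. From one such instant to the next, $1+t$ grows by a factor of at least $1+1/(4nV_s)$. The expected number of dangerous instants is therefore at most $16r(1+4nV_s)\le80M$, where we used Lemma 2.

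For some $v$, the evader is never detected and $\int w^\gamma\le CrM^\gamma$. By (6), success requires $12M>U/2$ or $CrM^\gamma>B$. ∎

The table gives the orders of $V_s/V_{LB}$ for $B=1$ and fixed $n$, from Theorems 1 and 6.

| Protocol | No top speed | Fixed $U$, as $r\to0$ |
|---|---|---|
| Perimeter sweeps (lower bound) | $(R_0/r)^{1/\gamma}$ | $U$ |
| Optimal, $\gamma>2$ | $1$ | $1$ |
| Optimal, $\gamma=2$ | $\log\rho$ | $1+\log U$ |
| Optimal, $1\le\gamma<2$ | $\rho^{2/\gamma-1}$ | $U^{1-\gamma/2}$ |

With sufficiently short sensors, a perimeter sweep must be designed, up to a constant, for the evader's top speed. For $\gamma>2$, the recursive sweep needs only a constant multiple of the speed required against cruising evaders. For $\gamma=1$, the relevant evader speed is the geometric mean $\sqrt{V_TV_{\max}}$.

## VII. Conclusions

We determined the critical speed against sprinting evaders up to factors depending only on $\gamma$, for $nr\le R_0/4$ and $t_B\le R_0/V_T$. Its behavior changes at quadratic power. The optimal order is attained by recursive sweeps, while pincer and same-direction perimeter sweeps can miss it by an unbounded factor.

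The constants in Theorem 1 are far apart and have not been optimized. We obtain the leading constant only in the regime of Theorem 5. Its value in the other regimes, and the case of larger reserves, remain open.

## Appendix A

We prove Proposition 1. All constants here are absolute.

For a time interval $I$, let $S_I$ be the union of the disks of the cylinders that meet $I$, with their radii doubled. By (7), $|S_I|\le|I|$ when $|I|\ge\varepsilon^2$. By (8) with $v=0$, the function $\psi(x,\cdot)$ is nonincreasing outside the obstacle. In particular, it is nonincreasing on $I$ if $x\notin S_I$.

For a dyadic number $\tau\in[\varepsilon^2,1]$, divide $[0,T]$ into intervals $I$ of length $\tau$. Let $\Delta_I\psi$ be the increment over $I$, and put

$$g(\tau)=\frac1T\sum_I\int(\Delta_I\psi)^+\,dx.$$

Then $g$ is nonincreasing, $g\le1$, and $\int\psi(x,T)\,dx\le Tg(1)$.

**Lemma 3.** *If $a\le b$ are dyadic numbers in $[\varepsilon^2,1]$ and $g(b)\ge\frac34g(a)>0$, then*

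$$\log_2(b/a)\le C/\sqrt{g(a)}.$$

To deduce the proposition, assume $g(1)>0$. Group the dyadic scales according to the integer $i\ge0$ for which $(3/4)^{i+1}<g(\tau)\le(3/4)^i$. By Lemma 3, group $i$ has at most $C(4/3)^{i/2}$ members. Only groups with $(3/4)^i\ge g(1)$ occur. Summing the geometric series gives $\log(1/\varepsilon)\le C/\sqrt{g(1)}$, as required.

*Proof of Lemma 3.* Write $g_0=g(a)$ and $h=g_0/4$. Let $\mathcal T$ be the set of dyadic $\tau$ with

$$C_0\,a/g_0^3\le\tau\le\tau^*:=g_0b/2000,$$

where $C_0\ge16$ is chosen below. We prove that

$$\#\mathcal T\le C/\sqrt h. \tag{12}$$

This suffices, because $\log_2(b/a)\le\#\mathcal T+C+4\log_2(1/g_0)$. We may assume that $\mathcal T$ is nonempty.

The plan is as follows. At many points, $\psi$ crosses a band of height $h$ in one quick jump. Isoperimetry forces these points to be separated by transition layers at every scale in $\mathcal T$. Each point can contribute substantially to the layers of only a bounded number of scales.

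Call the intervals of length $a$ *steps*, their endpoints *grid times*, and the intervals of length $b$ *windows*. A step $I$ is *swept at $x$* if $x\in S_I$.

We consider triples $(x,y,W)$ consisting of a point, a level $y\in[0,1]$ and a window. Let $\mu$ be Lebesgue measure in $(x,y)$ times counting measure in $W$.

**Step 1: many triples have a single quick jump.** Let $k$ be the number of steps of $W$ over which $\psi(x,\cdot)$ passes from a value at most $y$ to a value above $y$. Let $e\in\{0,1\}$ indicate the same event for the two endpoints of $W$. Then

$$\int k\,d\mu=g_0T,\qquad \int e\,d\mu=g(b)T.$$

The indicator of $\{e=k=1\}$ is at least $2e-k$, so this set has measure at least $g_0T/2$.

For a triple in this set there is a unique *jump step* $I$. We have $\psi\le y$ at the grid times of $W$ up to the start of $I$, and $\psi>y$ at all its later grid times. For fixed $x$ and $I$, the levels with this property form an interval, which is empty unless $x\in S_I$.

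Remove the top portion of length $h$ from each such interval. Since $\sum_I|S_I|\le T$, a set of measure at least $g_0T/4$ remains. On it, $\psi\ge y+h$ at the later grid times.

We discard two more sets.

- A triple is *crowded* if more than $16/g_0$ steps of $W$ are swept at $x$. By Markov's inequality, crowded triples have measure at most $g_0T/16$.
- The triples whose jump step lies within $62\tau^*$ of an end of $W$, in whole or in part, are also discarded. Since $a\le\tau^*/16$, their points lie in $S_J$ for one of two intervals $J$ of length at most $62.5\tau^*$. Their measure is at most $125\tau^*T/b=g_0T/16$.

The remaining set $G$ of *good* triples satisfies

$$\mu(G)\ge g_0T/8. \tag{13}$$

For a triple that is not crowded, the swept steps of $W$ have total length at most $16a/g_0$. This is at most every $\tau\in\mathcal T$.

**Step 2: the time and duration of a transition.** For a level $y$, set

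$$w=\min\{1,(\psi-y)^+/h\}.$$

Let $\zeta(\cdot,t)$ be the minimum of the radial piecewise linear cutoffs that vanish on the obstacle disks present at time $t$ and equal $1$ outside their doubles. Set $\zeta=1$ if no disk is present. By (7), $\int|\nabla\zeta|\,dx\le3\pi\varepsilon$.

Put $u=\zeta w$, $F(u)=3u^2-2u^3$ and $P(u)=u^2(1-u)^2$. For each triple define

$$X=\int_WF(u)\,dt,\qquad Y=\int_WP(u)\,dt.$$

Thus $X$ measures the time spent above the band, and $Y$ the time spent inside it. For fixed $y$ and $W$, both are compactly supported Lipschitz functions of $x$.

Consider a good triple. On each unswept step, $\zeta=1$ and $\psi$ is monotone. Hence $u=0$ on unswept steps before the jump, and $u=1$ on unswept steps after it. If $q$ is the time from the end of the jump step to the end of $W$, then for all $\tau\in\mathcal T$,

$$Y\le\tau,\qquad |X-q|\le\tau,\qquad 61\tau\le X\le b-61\tau. \tag{14}$$

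**Step 3: a gradient estimate.** In (8), take $v$ in the direction of $\nabla\psi$ and optimize its length. Outside the obstacle this gives $|\nabla\psi|\le2\sqrt{|\partial_t\psi|}+2\varepsilon|\partial_t\psi|$. Consequently, almost everywhere outside the obstacle,

$$|\nabla w|\le2\sqrt{|\partial_tw|/h}+2\varepsilon|\partial_tw|. \tag{15}$$

Let $N(x,y,W)$ be the total decrease of $w(x,\cdot)$ over the unswept steps of $W$. We have $F'+|P'|\le8\sqrt P$, so

$$|\nabla X|+|\nabla Y|\le8\int_W\sqrt{P(u)}\,|\nabla u|\,dt.$$

Apply (15), and use Cauchy–Schwarz for its first term on the unswept steps. This yields

$$|\nabla X|+|\nabla Y|\le16\sqrt{YN/h}+Z. \tag{16}$$

Here $Z$ is a constant times the integral over $W$ of three terms:

- $|\nabla\zeta|$;
- $\varepsilon|\partial_tw|$, outside the obstacle;
- $\sqrt{|\partial_tw|/h}$, on swept steps and outside the obstacle.

The function $w(x,\cdot)$ starts at $0$, takes values in $[0,1]$, and is nonincreasing outside the obstacle. Its total decrease there is thus at most the number of cylinders whose disks contain $x$. By (7), the space-time integral of $|\partial_tw|$ outside the obstacle is at most $T$.

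The swept set $\bigcup_IS_I\times I$ has volume at most $aT$. Using Cauchy–Schwarz for the third term, and $\varepsilon\le\sqrt a$ for the first two, we obtain

$$\int Z\,d\mu\le CT\sqrt{a/h}. \tag{17}$$

Since $\psi$ starts at zero and is nonnegative, the sum of its negative increments over all steps is at most the sum of its positive increments. Also $\int_0^1(\Delta_Iw)^\pm\,dy\le(\Delta_I\psi)^\pm$. Therefore

$$\int N\,d\mu\le g_0T,\qquad \int\sum_{I\subset W}|\Delta_Iw|\,d\mu\le2g_0T. \tag{18}$$

**Step 4: isoperimetry at one scale.** Fix $\tau\in\mathcal T$, and define the set of triples

$$\Omega_\tau=\{Y\le2\tau,\ \ 58\tau\le X\le b-58\tau\}.$$

Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. For fixed $y$ and $W$, and for $s\in[60\tau,b-60\tau]$, put

$$f_s(x)=\chi(Y/\tau)\,\chi(|X-s|/\tau).$$

This function is Lipschitz and compactly supported. It equals $1$ on the set $A_s$ of good points with $|X-s|\le\tau$.

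By (14), the jump steps of all points of $A_s$ lie in one time interval of length $5\tau$. Hence $|A_s|\le5\tau$, and the isoperimetric inequality gives

$$\int|\nabla f_s|\,dx\ge2\sqrt{\pi|A_s|}\ge|A_s|/\sqrt\tau.$$

Each good point belongs to $A_s$ for an interval of $s$ of length $2\tau$. On the other hand, $|\nabla f_s|\le(|\nabla X|+|\nabla Y|)/\tau$. This gradient vanishes unless the triple is in $\Omega_\tau$ and $|X-s|\le2\tau$. Integrating over $s$ and $y$ and summing over $W$, we find

$$\mu(G)\le\frac{2}{\sqrt\tau}\int_{\Omega_\tau}\big(|\nabla X|+|\nabla Y|\big)\,d\mu.$$

Now insert (13), (16) and (17). The contribution of $Z$ is at most $CT\sqrt{a/(h\tau)}\le Cg_0T/\sqrt{C_0}$. Choose $C_0$ so that this is at most $g_0T/16$. Then

$$\frac{g_0T}{16}\le\frac{32}{\sqrt h}\int_{\Omega_\tau}\sqrt{\frac Y\tau}\,\sqrt N\,d\mu. \tag{19}$$

**Step 5: summing over scales.** Let $\Omega=\bigcup_{\tau\in\mathcal T}\Omega_\tau$. We claim that $\mu(\Omega)\le7g_0T$.

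We have $F(u)\le27P(u)$ for $u\le2/3$, and $1-F(u)\le27P(u)$ for $u\ge1/3$. For a triple in $\Omega_\tau$, each of the conditions $u>2/3$ and $u<1/3$ therefore holds for a time of at least $4\tau$.

If the triple is not crowded, both conditions occur during unswept steps, where $u=w$ is monotone. They then also hold for $w$ at grid times, so $\sum_{I\subset W}|\Delta_Iw|\ge1/3$. By (18), such triples have measure at most $6g_0T$. Adding the crowded triples proves the claim.

For any triple, the sum of $\sqrt{Y/\tau}$ over dyadic $\tau\ge Y/2$ is at most $5$. Summing (19) over $\mathcal T$, and using Cauchy–Schwarz and (18), gives

$$\#\mathcal T\cdot\frac{g_0T}{16}\le\frac{160}{\sqrt h}\int_\Omega\sqrt N\,d\mu\le\frac{160\sqrt7}{\sqrt h}\,g_0T.$$

This is (12), which completes the proofs of Lemma 3 and Proposition 1. ∎

## References

[1] R. M. Francos and A. M. Bruckstein, "Pincer-based vs. same-direction strategies of search for smart evaders by swarms of agents," arXiv:2104.06940, 2021.

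[2] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with swarms of sweeping agents," arXiv:2005.01011, 2020.

[3] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with sweeping agents," arXiv:1905.04006, 2019.

[4] B. O. Koopman, *Search and Screening: General Principles with Historical Applications*. Pergamon, 1980.

[5] P. Vincent and I. Rubin, "A framework and analysis for cooperative search using UAV swarms," in *Proc. ACM Symposium on Applied Computing*, 2004.

[6] Y. Altshuler, V. Yanovsky, I. A. Wagner, and A. M. Bruckstein, "Efficient cooperative search of smart targets using UAV swarms," *Robotica*, vol. 26, 2008.

[7] T. G. McGee and J. K. Hedrick, "Guaranteed strategies to search for mobile evaders in the plane," in *Proc. American Control Conference*, 2006.

[8] R. M. Francos and A. M. Bruckstein, "Spiral sweeping search for smart evaders," arXiv:2305.08137, 2023.

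[9] R. M. Francos and A. M. Bruckstein, "Guaranteed evader detection in multi-agent search tasks using pincer trajectories," arXiv:2305.00533, 2023.

[10] A. Bressan, M. T. Chiri, and N. Salehi, "Optimal control of moving sets," *Journal of Differential Equations*, vol. 361, 2023.

[11] K. M. Boergens, "Optimal patrol widths in the infinite-corridor barrier-guarding game," arXiv:2611.26140, 2026.

[12] J. Schmidt, "Capturing an invisible spy on the plane," arXiv:2612.32341, 2026.

[13] A. R. Washburn and R. Hohzaki, "The diesel submarine flaming datum problem," *Military Operations Research*, vol. 6, no. 4, pp. 19–30, 2001.

[14] J. M. Danskin, "A helicopter versus submarine search game," *Operations Research*, vol. 16, 1968.

[15] S. V. Spires and S. Y. Goldsmith, "Exhaustive geographic search with mobile robots along space-filling curves," in *Collective Robotics*. Springer, 1998.

[16] J. Cheeger, "Quantitative differentiation: A general formulation," *Communications on Pure and Applied Mathematics*, vol. 65, 2012.

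[17] L. Modica, "The gradient theory of phase transitions and the minimal interface criterion," *Archive for Rational Mechanics and Analysis*, vol. 98, 1987.
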